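# Perpetual Drift under a Feedback-linearization-based Controller with Saturation: A Tilt Vehicle with a Fast Penguin-inspired Gait

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shen, Ma and Tsuchiya [1] showed that a tilt vehicle whose yaw alternates between $\pm\pi/3$ can track a straight line with bounded error although its thrusts saturate. We ask whether it ever settles into a periodic motion. Let $T$ be the gait period, let $K_1,K_2$ be the lateral derivative and proportional gains, and assume $K_2T\le K_1$. If $K_1T\ge4$, every motion converges to one periodic motion. If $K_1T<4$, almost every motion is bounded but never settles. Its lateral offset sweeps across a fixed band forever, is uniformly distributed in it, and makes asymptotically $(\kappa t)^{1/4}$ crossings by time $t$, with $\kappa$ explicit. For real lateral poles and zero initial error, $T=4/K_1$ uniquely minimizes the long-term error among all periods. We also prove that the vehicle settles from every initial state for the gains and period of [1].

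**Keywords**
Feedback linearization, Gait plan, Saturation, Entrainment, Non-convergence

## 1. Introduction

The tilt vehicle of [2] is a planar model with two propellers mounted on a turning disc. In [1] it follows a straight line while its yaw swings from side to side. With the large swing, $\pm\pi/3$, the controller asks for negative thrusts, which are replaced by zero. The error is shown to be bounded for one set of gains, a period of 2 s and zero initial error, with several steps checked from plots. That study also forms Chapter 11 of [3].

Boundedness does not say whether the vehicle falls into step with its gait. One would expect that it does, and that a faster gait tracks better. We show that both expectations fail below an exact period.

During a fast gait, the lateral feedback is idle in a whole band around the reference. Beyond an edge of the band, one propeller fires briefly in each period. Its thrust and its firing time are both proportional to the overshoot, so the mean restoring force is quadratic. The derivative action works only through this force. The edge therefore reflects a slow vehicle almost elastically and sends it to the other edge.

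For the saturated double integrator, global stability [4] and boundedness under disturbances [5] are known. Convergence to a forced periodic motion has been studied with multipliers of Zames–Falb type [6] whose delay equals the forcing period [7,8]. We borrow the convexity inequality behind these multipliers, and apply it to one excursion at a time instead of checking a frequency condition.

Non-convergence along an interval of equilibria is known when the damping is degenerate [9] or vanishes with time [10]. Nearly elastic slow impacts, and the resulting algebraic decay, are known for viscoelastic particles [11]. In those works the weak dissipation is part of the model. Here it arises from switching and clipping a constant-gain PD law, which may be heavily overdamped. To our knowledge, this drift and its threshold have not been reported.

Section 2 derives the closed loop, and Section 3 states the results on settling and drifting. They are proved in Sections 4 and 5. Section 6 finds the optimal period, and Section 7 discusses the limits of the analysis.

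## 2. Dynamics, Gait Plan and Controller

Write $\mathbf n(\varphi)=(\cos\varphi,\sin\varphi)$ and $z_+=\max(z,0)$. The vehicle of [1] obeys

$$m(\ddot x,\ddot y)=K\omega_1^2\,\mathbf n(\Lambda+\tfrac\pi6)+K\omega_2^2\,\mathbf n(\Lambda-\tfrac\pi6).\tag{1}$$

The reference is $x_r=t^2/2$, $y_r=0$, and the errors are $e_x=x_r-x$ and $e=y_r-y$. The gait is $\Lambda=-\sigma(t)\pi/3$, where $\sigma$ has period $T$ and equals $1$ on $[0,T/2)$ and $-1$ on $[T/2,T)$.

The PD controllers request the acceleration $(A,-u)$, where

$$A=1+K_{X_1}\dot e_x+K_{X_2}e_x,\qquad u=-K_1\dot e-K_2e.\tag{2}$$

All four gains are positive. In [1], $K_1=9$, $K_2=18$ and $T=2$. The controller solves (1) for $\omega_1^2,\omega_2^2$ and replaces negative values by zero.

Put $a=1/\sqrt3$. The two thrusts point along $(1,-\sigma a)$ and $(0,-\sigma)$, and

$$(A,-u)=A\,(1,-\sigma a)+(\sigma u-aA)\,(0,-\sigma).$$

Clipping the two coefficients gives the closed loop

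$$\ddot e_x=1-A_+,\qquad \ddot e=\sigma\,[\,aA_++(\sigma u-aA)_+\,].\tag{3}$$

It is globally Lipschitz in the state. When $e_x\equiv0$, it reduces to

$$\ddot e=\sigma\max(\sigma u,a).\tag{4}$$

**Lemma 1 (Longitudinal Error)**

For every solution of (3), $e_x$, $\dot e_x$ and $A-1$ decay exponentially. The lateral error satisfies (4) with an added term $\rho(t)$, where $|\rho|\le2a|A-1|$.

**Proof**

With $q=A-1$, we have $\ddot e_x=-\max(q,-1)$. Take the usual Lyapunov function for a saturated double integrator (cf. [4]),

$$\tfrac12K_{X_2}\dot e_x^2+\int_0^q\max(s,-1)\,ds.$$

It is radially unbounded, and its derivative is $-K_{X_1}\max(q,-1)^2$. LaSalle's principle gives convergence to zero. The equation is then eventually linear, so the convergence is exponential. The bound on $\rho$ follows by comparing (3) with (4). ∎

## 3. Settling and Drifting

The *free sway* is the periodic solution of $\ddot{\bar e}=a\sigma$ with zero mean:

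$$\bar e(t)=\tfrac a2\,\sigma(t)\,s\,(s-\tfrac T2),\qquad s=t\bmod \tfrac T2.\tag{5}$$

Its amplitude is $aT^2/32$. We call $\eta=e-\bar e$ the *offset*, and put

$$D=\frac a{K_2}\Big(1-\frac{K_1T}4\Big).\tag{6}$$

A solution of (3) *settles* if $(e-e^*,\dot e-\dot e^*)\to0$ for some periodic solution $e^*$ of (4).

**Proposition 1**

Assume $K_2T\le K_1$.

**(a)** If $K_1T\ge4$, all solutions of (3) settle to the same $T$-periodic solution.

**(b)** If $K_1T<4$, then $\bar e+c$ solves (4) whenever $|c|\le D$. Every solution of (3) has $\dot\eta\to0$ and $\limsup|\eta|\le D$. The initial states that settle form a set of measure zero in $\mathbb R^4$. If $e_x\equiv0$, the only solutions that settle are the $\bar e+c$ themselves.

**(c)** If $K_1T<4$ and a solution does not settle, then its offset has the whole of $[-D,D]$ as its limit set. For every continuous $\varphi$,

$$\frac1t\int_0^t\varphi(\eta(s))\,ds\longrightarrow\frac1{2D}\int_{-D}^D\varphi(c)\,dc.\tag{7}$$

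Let $N(t)$ count the passages of $\eta$ from $-D/2$ to $D/2$ or back that are completed by time $t$. Then

$$N(t)\sim(\kappa t)^{1/4},\qquad \kappa=\frac{48K_2^2T\,(4K_1-K_2T)}{I^3K_1^3\,(4-K_1T)},\qquad I=\int_{-1}^1(1-s^2)^{2/3}ds.\tag{8}$$

**Remark 1**

The constant $\kappa$ does not depend on the initial state. If the lateral poles are real ($K_1^2\ge4K_2$), the assumption $K_2T\le K_1$ holds for all $T\le4/K_1$. A vehicle with zero initial error has $e_x\equiv0$ and $\dot e(0)\ne\dot{\bar e}(0)$. Hence, with the gains and initial state of [1], the vehicle drifts forever for every $T<4/9$ s.

The next result concerns slower gaits.

**Proposition 2**

**(a)** If $K_1^2\ge4K_2$ and $4/K_1<T<4K_1/K_2$, then (3) has a locally exponentially stable $T$-periodic solution.

**(b)** If $K_1=9$, $K_2=18$ and $T=2$, all solutions of (3) settle to the same $T$-periodic solution.

## 4. Proof of Proposition 1

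Choose units of time and length so that $K_2=1$ and $a=1$, and write $k$ for $K_1$ in these units. The assumption becomes $T\le k$. The letter $C$ denotes constants independent of time.

**Lemma 2 (Symmetric Periodic Solution)**

If $T<4k$, then (4) has a solution with $e^*(t+T/2)=-e^*(t)$.

**Proof**

Put $h=T/2$. For $e\in C^1[0,h]$, let $\mathcal Te$ be the unique solution $z$ of

$$\ddot z=\max(-k\dot e-e,1),\qquad (z,\dot z)(h)=-(z,\dot z)(0).$$

The map $\mathcal T$ is continuous and compact. Suppose $e=\lambda\mathcal Te$ with $0\le\lambda\le1$. Then $\dot e$ increases from some $-V$ to $V$. Since $2e(t)=\int_0^t\dot e-\int_t^h\dot e$, we have $|e|\le Vh/2$.

Wherever $\dot e\ge Vh/(2k)$, it follows that $u\le0$ and $\ddot e\le1$. Hence $V(1-h/(2k))\le h$, which bounds $e$ in $C^1$. Schaefer's fixed-point theorem gives a fixed point of $\mathcal T$. Extend it by the symmetry. ∎

**Relative Coordinates**

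Put

$$d=1-\tfrac{kT}4,\qquad\beta=k-\tfrac T4>0,\qquad\gamma(t)=\beta s+\tfrac12s^2\quad(s=t\bmod\tfrac T2).$$

Along $\bar e$ we have $\sigma u=1-d-\gamma$. Thus $\bar e+c$ solves (4) for $|c|\le d$. If $d\ge0$, take $e^*=\bar e$. Otherwise take $e^*$ from Lemma 2. Let $u^*$ be the value of $u$ along $e^*$.

For a solution of (3), define

$$w=u-u^*,\qquad \nu=\dot e-\dot e^*+\int_t^\infty\rho.$$

Then

$$\dot\nu=p,\qquad \dot w=-kp-\nu+\varepsilon,\qquad p(t)=f(t,w(t)),\tag{9}$$

where $\varepsilon=\int_t^\infty\rho-k\rho$ and

$$f(t,w)=\sigma\max(\sigma(u^*+w),1)-\sigma\max(\sigma u^*,1).$$

By Lemma 1, $|\varepsilon(t)|\le\bar\varepsilon(t):=C\exp(-\alpha t)$ for some $\alpha>0$.

The function $f$ is $T$-periodic in $t$, and nondecreasing and 1-Lipschitz in $w$. It satisfies $f(t,0)=0$, and $f(t,w)\ge w-C$ when $\sigma=1$. Also $f(t+T/2,-w)=-f(t,w)$, so each statement below about $w>0$ has a mirror image for $w<0$. When $d\ge0$,

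$$f(t,w)=\sigma\,(\sigma w-d-\gamma(t))_+.\tag{10}$$

Write $\Psi(t,w)=\int_0^wf(t,z)\,dz\ge0$. An *excursion* is an interval that starts at a zero of $w$ and on whose interior $w\ne0$.

**Lemma 3 (Excursion Inequality)**

Let $w(t_0)=0$ and $w>0$ on $(t_0,t_1)$. Put $\varepsilon_0=\bar\varepsilon(t_0)$. Then

$$\frac T2(\nu(t_1)-\varepsilon_0)^2+\int_{\max(t_0,t_1-T)}^{t_1}\Psi(t,w(t))\,dt+J\le\frac T2(\nu(t_0)-\varepsilon_0)^2,\tag{11}$$

where

$$J=\iint_{t_0<s<t<t_1,\ t-s<T}(t-s)\,p(t)p(s)\,ds\,dt\ \ge0.$$

In particular, $|\nu(t_1)|\le|\nu(t_0)|+2\varepsilon_0$.

**Proof**

On the excursion $p\ge0$, so $\dot w\le\varepsilon_0-\nu(t_0)$. This forces $\nu(t_0)\le\varepsilon_0$. For this proof only, redefine $w=p=0$ and $\nu=\nu(t_0)$ before $t_0$. Then $\dot w\le-kp-(\nu-\varepsilon_0)$ almost everywhere before $t_1$. Integrate over one period, using $\dot\nu=p$:

$$w(t)-w(t-T)\le-T(\nu(t)-\varepsilon_0)-\int_{t-T}^t(k-T+t-s)\,p(s)\,ds.\tag{12}$$

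Since $\Psi$ is convex in $w$ and periodic in $t$,

$$p(t)\,[w(t)-w(t-T)]\ge\Psi(t,w(t))-\Psi(t-T,w(t-T)).\tag{13}$$

Multiply (12) by $p(t)$, use (13) and $k\ge T$, and integrate over $[t_0,t_1]$. The result is (11). ∎

**Lemma 4 (Vanishing Relative Velocity)**

Every solution has $\nu\to0$. If $d\le0$, then $w\to0$. If $d>0$, then $\limsup|w|\le d$.

**Proof**

1° *Suppose that $w$ eventually has no zeros*, say $w>0$.

Then $\nu$ is nondecreasing. A positive limit, finite or not, would make $w$ negative. A negative limit would give $w+k\nu\to\infty$, hence $w\to\infty$ and $\int p=\infty$, which is a contradiction. So $\nu\to0$.

2° *Suppose that the zeros are unbounded.* We show that for every zero $t_*$,

$$|\nu(t)|\le|\nu(t_*)|+C\bar\varepsilon(t_*)\qquad(t\ge t_*).\tag{14}$$

Call a zero $s\ge t_*$ regular if $r=|\nu(s)|>4\bar\varepsilon(t_*)$. At such a zero $w$ changes sign. Say $\nu(s)=-r$, so that $w$ becomes positive. While $w>0$ and $t\le s+1$, we have $p\le w\le\frac54r(t-s)$. Hence $\nu\le-\frac38r$ and $\dot w>-kw$. A regular zero therefore starts an excursion of length greater than 1.

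Given $t$, start from the last non-regular zero in $[t_*,t]$, or from $t_*$ if there is none. The later zeros up to $t$ are more than 1 apart. Applying Lemma 3 to each excursion gives

$$|\nu(t)|\le\max\{|\nu(t_*)|,4\bar\varepsilon(t_*)\}+2\bar\varepsilon(t_*)+2\sum_{j\ge0}\bar\varepsilon(t_*+j),$$

which proves (14).

By (14), $|\nu|$ has a limit $r_\infty$ along the zeros, and $\limsup|\nu|=r_\infty$. Suppose $r_\infty>0$. Then all late zeros are regular. On each late positive excursion, $\nu$ rises from $-r_\infty+o(1)$ to $r_\infty+o(1)$, so (11) gives $J\to0$.

On these excursions $\dot w\le C$, and $\Psi\ge\frac12(w-C)_+^2$ when $\sigma=1$. The middle term of (11) therefore bounds $w$ uniformly, so $0\le p\le C$. While $\nu$ rises from $r_\infty/4$ to $r_\infty/2$, we have $\dot w\le-r_\infty/8$, so this rise takes a bounded time.

Each such excursion thus contains an interval of length at most $T$ on which $\int p\ge c_1$, for a fixed $c_1>0$. On this interval, pairs with $|t-s|\le c_1/(4C)$ carry at most half of $\iint p(t)p(s)$. So $J$ is bounded away from zero, a contradiction. Hence $\nu\to0$.

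3° *The limit of $w$.*

Since $\nu\to0$, both $\int_t^{t+T}p$ and the oscillation of $w$ on $[t,t+T]$ tend to zero. So $F(w(t))\to0$, where $F(c)=\int_0^Tf(t,c)\,dt$ is continuous, odd and nondecreasing.

If $d\ge0$, the zero set of $F$ is $[-d,d]$ by (10). Let $d<0$, and suppose $F(c)=0$ with $c>0$. Then $u^*+c\le1$ on $[0,T/2]$, so $\ddot e^*=1$ there. The symmetry gives $e^*=\bar e$, and then $u^*(0)=1-d>1$, a contradiction. So $F$ vanishes only at zero. ∎

For the next two lemmas, let $d>0$. By (10), $\nu$ is constant while $|w|\le d$.

**Lemma 5 (Reflection at an Edge)**

Suppose $w(b)=d$, $\nu(b)=-r<0$, $p=0$ on $[b-T,b]$, and $|\varepsilon|\le r^3$ on $[b-T,\infty)$. For small $r$, $w=d+O(r^{2/3})$ until a time $b'=b+O(r^{-1/3})$. After $b'$, $w$ decreases to $-d$ while $\nu$ has the constant value

$$r'=r-(c_0+o(1))\,r^{4/3},\qquad c_0=\frac{3kI}{2(3\beta T)^{1/3}}.\tag{15}$$

The estimates hold as $r\to0$, uniformly in $b$ and $\varepsilon$.

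**Proof**

1° *Shape of the reflection.*

Consider

$$\hat X'=-\hat\nu,\qquad\hat\nu'=\frac{\hat X_+^2}{2\beta T},\qquad(\hat X,\hat\nu)(0)=(0,-1).\tag{16}$$

Its solution satisfies $\hat\nu^2+\hat X_+^3/(3\beta T)=1$ and reaches $(-1,1)$ at a finite time $L$. Set $b'=b+Lr^{-1/3}$.

Put $X=w-d+k\nu$, so that $\dot X=-\nu+\varepsilon$. As long as $t\le b'$ and $|\nu|\le2r$, we have $X=O(r^{2/3})$, and $w$ varies by $O(r)$ in a period. Equation (10) then gives

$$\int_{t-T}^tp=\int_0^{T/2}\big(X(t)+O(r)-\beta s-\tfrac12s^2\big)_+ds=\frac{X(t)_+^2}{2\beta}+O(r^{5/3}).\tag{17}$$

Let $\tilde\nu(t)$ be the mean of $\nu$ over $[t-T,t]$. The left side of (17) equals $T\dot{\tilde\nu}$, and $\nu-\tilde\nu=O(r^{4/3})$.

In the time $r^{1/3}(t-b)$, the pair $(X/r^{2/3},\tilde\nu/r)$ therefore satisfies (16) with errors $O(r^{1/3})$ in the equations and the initial value. By Gronwall's inequality it stays within $O(r^{1/3})$ of the solution of (16). So $|\nu|\le2r$ persists until $b'$, and

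$$X_+^3=3\beta T(r^2-\nu^2)+O(r^{7/3})\quad\text{on }[b,b'].\tag{18}$$

At $b'$ we have $w<d$ and $r':=\nu(b')=r+O(r^{4/3})$. After $b'$, $p=0$ and $\dot w=-r'+\varepsilon<0$ until $w=-d$.

2° *Loss of speed.*

The error in 1° is as large as the loss that we seek, so we use a separate identity. Put $P(t)=\int_{t-T}^{t+T}p$. For $t\in[b,b']$, Equation (9) gives

$$w(t+T)-w(t-T)=-kP(t)-2T\nu(t)-\int\operatorname{sgn}(s-t)\,(T-|s-t|)_+\,p(s)\,ds+O(r^3).$$

Multiply by $p(t)$ and integrate over $[b,b']$. The double integral vanishes, because its kernel is antisymmetric and $p=0$ on $[b-T,b]\cup[b',b'+T]$. Thus

$$T(r^2-r'^2)=k\int_b^{b'}pP\,dt+R+O(r^4),\tag{19}$$

where $R=\int_b^{b'}p(t)[w(t+T)-w(t-T)]\,dt$.

Put $q=w-d-\gamma$. Near this edge, $p=q_+$ when $\sigma=1$ and $p=0$ when $\sigma=-1$. Since $\gamma$ is periodic, a shift of the variable gives

$$R=\int_{[b-T,b']\cap\{\sigma=1\}}\big[q_+(t)\,q(t+T)-q_+(t+T)\,q(t)\big]\,dt.$$

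The integrand vanishes unless $q(t)$ and $q(t+T)$ have opposite signs. In that case both are $O(r)$. Since $\dot\gamma\ge\beta$ and $w$ varies by $O(r)$, this occurs for a time $O(r)$ in each period. There are $O(r^{-1/3})$ periods, so $R=O(r^{8/3})$.

By (17) and (18), uniformly on $[b,b']$,

$$P=\beta^{-1}\big[3\beta T(r^2-\nu^2)_+\big]^{2/3}+o(r^{4/3}).$$

Since $p\,dt=d\nu$,

$$\int_b^{b'}pP\,dt=\big(\beta^{-1}(3\beta T)^{2/3}I+o(1)\big)\,r^{7/3}.$$

Substitute this into (19) and divide by $T(r+r')$ to obtain (15). ∎

**Lemma 6 (Settling Is Exceptional)**

Call a solution one-sided if eventually $w\ge-d$, or eventually $w\le d$. A one-sided solution settles to some $\bar e+c$ with $|c|\le d$. If $e_x\equiv0$, it equals $\bar e+c$. The initial states of one-sided solutions have measure zero.

**Proof**

Say $w\ge-d$ eventually. Then $p\ge0$ eventually, so $\nu$ increases to 0 by Lemma 4. The bounded function $w+k\nu$ has derivative $|\nu|+\varepsilon$. Hence $\int^\infty|\nu|<\infty$, $w$ has a limit $-c\in[-d,d]$, and

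$$w(t)\le d+k|\nu(t)|+\int_t^\infty|\varepsilon|.$$

Put $v_n=|\nu(nT)|$ and $\zeta_n=\int_{nT}^\infty|\varepsilon|$. For large $n$, Equation (10) gives $v_n-v_{n+1}\le(kv_n+\zeta_n)^2/(2\beta)$. Summing, and using that $v_n$ decreases,

$$v_n\le Cv_n\sum_{j\ge n}v_j+C\sum_{j\ge n}\zeta_j^2.$$

The sum $\sum_{j\ge n}v_j$ tends to zero. Therefore $v_n\le2C\sum_{j\ge n}\zeta_j^2$ for large $n$. So $\nu$ and $w+c$ decay exponentially, and the solution settles to $\bar e+c$.

If $e_x\equiv0$, then $\zeta_n=0$. Thus $e=\bar e+c$ for large $t$, and for all $t$ by uniqueness.

Now fix the longitudinal initial state, and hence $A(t)$. Let $\chi$ be the indicator of $\{t:\sigma u>A\}$. This condition reads $\gamma<\sigma w-d+1-A$. For a one-sided solution, it holds for an exponentially small time in the $n$th period. Every one-sided solution thus belongs, for some integer $j$, to the class $\mathcal S_j$ of one-sided solutions with

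$$\int_j^\infty(1+t)\chi(t)\,dt\le\frac1{4(1+k)}.$$

Let $\delta$ be the difference of two members of $\mathcal S_j$, with limiting offsets $c$ and $c'$. Put $M=\sup_{t\ge j}(|\delta|+|\dot\delta|)<\infty$. By (3), $|\ddot\delta|\le(1+k)M(\chi_1+\chi_2)$ for $t\ge j$. Integrating from infinity gives $M\le|c-c'|+M/2$.

So on $\mathcal S_j$ the state at time $j$, and hence at time 0, is a Lipschitz function of the single number $c$. These initial states have zero area. The one-sided initial states form a Borel set, so a union over $j$ and Fubini's theorem finish the proof. ∎

**Main Proof**

We have $e-e^*=-w-k(\dot e-\dot e^*)$. Lemma 4 therefore proves (a). For $d>0$, it gives $\dot\eta\to0$, $\eta+w\to0$ and $\limsup|\eta|\le d$. By Lemma 6, it remains to prove the conclusions of (c) for a solution that is not one-sided. These conclusions also show that it cannot settle.

Such a solution has arbitrarily late intervals $[b_-,b]$ on which $w$ passes from $-d$ to $d$ with $|w|\le d$. There $\nu$ is a constant $-r$, and

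$$2d=r(b-b_-)+\int_{b_-}^b\varepsilon.$$

For a late passage, $r$ is small and positive, and $b\ge b-b_-\ge d/r$. Hence $p=0$ on $[b-T,b]$, and

$$\bar\varepsilon(b-T)\le C\exp(-\alpha d/r)\le r^3.$$

Lemma 5 applies and produces a passage to the opposite edge. The same argument applies to that passage, and to all later ones.

We obtain arrival times $b_n$ at alternating edges, with speeds $r_n\to0$ obeying (15). Thus $r_{n+1}^{-1/3}-r_n^{-1/3}\to c_0/3$, and $1/r_n\sim(c_0n/3)^3$. A reflection lasts $O(r_n^{-1/3})$, so $b_{n+1}-b_n\sim2d/r_{n+1}$. Summation gives

$$b_n\sim\frac{dc_0^3}{54}\,n^4=\frac{d\,k^3I^3}{48\beta T}\,n^4.\tag{20}$$

Each late passage of $w$ adds exactly one to $N$. Inverting (20) and restoring the units gives (8).

Outside a vanishing fraction of $[b_n,b_{n+1}]$, $\eta$ is within $o(1)$ of the affine function running from one edge to the other. This gives the limit set and, since $b_{n+1}/b_n\to1$, Equation (7). ∎

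## 5. Proof of Proposition 2

Keep $a=1$, and write $v=\dot e$ and $h=T/2$. Let $\Phi$ be the time-$h$ map of $\ddot e=\max(u,1)$, and put $G=-\Phi$. For a solution of (3), the states $\xi_n=(-1)^n(e,v)(nh)$ satisfy

$$\|\xi_{n+1}-G\xi_n\|\le C\sup_{[nh,(n+1)h]}|A-1|.\tag{21}$$

**Lemma 7 (One Unsaturated Phase)**

Along a solution of $\ddot e=\max(u,1)$ on $[0,h]$, the set $\{u>1\}$ is an interval, possibly empty. If it has length $\tau$, and is preceded and followed by times $s'$ and $s$, then $\Phi$ has derivative

$$\begin{pmatrix}1&s\\0&1\end{pmatrix}\exp\left[\tau\begin{pmatrix}0&1\\-K_2&-K_1\end{pmatrix}\right]\begin{pmatrix}1&s'\\0&1\end{pmatrix}.\tag{22}$$

**Proof**

The velocity $v$ increases strictly, and $\dot u=-K_1\max(u,1)-K_2v$. While $v<-K_1/K_2$, we have $\dot u>0$ whenever $u\le1$. Once $v>-K_1/K_2$, we have $\dot u<0$. So $\{u>1\}$ is an interval, and $u=1$ at most twice. Dominated convergence in the integral equation for the difference quotients gives (22). ∎

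**Main Proof of (a)**

Use the units of Section 4, so that $k\ge2$ and $h<2k$. Lemma 2 gives a fixed point of $G$. It has $\tau>0$, since otherwise $e^*=\bar e$ and $u^*(0)=kT/4>1$.

Let $-\lambda_1,-\lambda_2$ be the lateral poles, with $\Delta=\lambda_2-\lambda_1=\sqrt{k^2-4}$. Put $z_i=\exp(-\lambda_i\tau)$ and $g=(z_1-z_2)/\Delta>0$, taking limits if $\Delta=0$. The matrix (22) has determinant $z_1z_2\in(0,1)$ and trace

$$z_1+z_2-(h-\tau)g<1+z_1z_2.$$

Its eigenvalues therefore lie inside the unit circle if the trace exceeds $-1-z_1z_2$, that is, if

$$h<\frac{1+z_1z_2}g+\tau+\mu,\qquad\mu=\frac{z_1+z_2}g=\Delta\coth\frac{\Delta\tau}2.\tag{23}$$

As a function of $\tau$, $g$ satisfies $g'+kg+\int_0^\tau g=1$. Evaluating this at the maximum of $g$ shows that $1/g>k$ for all $\tau>0$. Also $\mu\ge\max(\Delta,2/\tau)$, so

$$(\tau+\mu)^2>2\tau\mu+\mu^2\ge4+\Delta^2=k^2.$$

The right side of the inequality in (23) thus exceeds $2k$, and the fixed point is exponentially stable. The longitudinal system is linear and stable near zero, so (21) gives the claim for (3). ∎

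**Main Proof of (b)**

Measure time in seconds, so that $h=1$ and $u=-9v-18e$. In an unsaturated phase starting from $(e_0,v_0)$ at time 0, put $z=\exp(-3t)$. Then

$$\begin{aligned}e&=(2z-z^2)e_0+\tfrac13(z-z^2)v_0,\\ v&=-6(z-z^2)e_0+(2z^2-z)v_0,\\ u&=(2z^2-z)u_0-6(z-z^2)v_0.\end{aligned}\tag{24}$$

At $z=1/4$, which occurs before $t=1/2$, this gives $u=9e_0/4$.

Let $Q=\{e\le0,\ v\le0\}$ and $\|(e,v)\|=\max(|e|,|v|/2)$.

1° *If $u\le1$ and $v\ge-1/2$ at a time $1-s$ with $s\ge1/2$, then $G\xi\in Q$.*

The motion stays saturated from that time, at which $e\ge-\frac1{18}-\frac v2$. Hence $v(1)=v+s\ge0$ and

$$e(1)\ge-\tfrac1{18}+(s-\tfrac12)v+\tfrac12s^2\ge\tfrac18-\tfrac1{18}>0.$$

2° *$G$ maps $Q$ into the closed convex set $Q'=Q\cap\{v\le-\frac7{18},\ u\ge\frac{19}4\}$.*

Start in $Q$. By (24), the first time with $u\le1$ has $z>1/4$. At that time either $v\ge0$ or $e\le0$, so $v\ge-1/9$. Thus 1° applies. Moreover, $v(1)\ge\frac7{18}$ and $u(1)\le1-(9+18v)s-9s^2\le-\frac{19}4$.

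3° *$G$ contracts $Q'$ by the factor $21/25$.*

Start in $Q'$. For $3/5\le z\le1$, Equation (24) gives

$$u\ge\tfrac{19}4(2z^2-z)+\tfrac73(z-z^2)>1.$$

The unsaturated phase therefore ends with $z\in[\frac14,\frac35]$, and $s=1+\frac13\ln z\in[\frac12,\frac56]$. In the coordinates $(e,v/2)$, the matrix (22) is

$$\begin{pmatrix}1&2s\\0&1\end{pmatrix}\begin{pmatrix}2z-z^2&\frac23(z-z^2)\\-3(z-z^2)&2z^2-z\end{pmatrix}.$$

The absolute sum of its second row is $\max(2z-z^2,\,4z-5z^2)\le21/25$. The absolute sum of its first row is convex in $s$, so it suffices to check the endpoints.

- At $s=\frac12$, it is $|2z^2-z|+\frac13z(4z-1)\le\frac18+\frac7{25}$.
- At $s=\frac56$, it is $\max(2z-\frac43z^2,\,4z-\frac{20}3z^2)\le\frac34$.

Hence $G$ is a contraction of $Q'$, with a fixed point $\xi^*$.

4° *Every orbit enters $Q$.*

Call a state *late* if $u_0\le1$ and $v_0<-1/2$. Call it *long* if $u>1$ on $[0,1/2]$. Every other state is mapped into $Q$ by 1°, because $v\ge-1/2$ when $u$ falls to 1.

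For a long state, evaluating (24) at $z=1/4$ gives $e_0>0$ and $-\frac18u_0-\frac98v_0>1$. So $v_0<-1$. Also $u_0>1$ gives $e_0<|v_0|/2$, so $\|\xi\|=|v_0|/2>1/2$. In the unsaturated phase, $v\le(z-2z^2)|v_0|\le|v_0|/8$. Therefore

$$v(1)\le\tfrac18|v_0|+\tfrac12\le\tfrac58|v_0|.$$

If $G\xi$ is also long, it follows that $\|G\xi\|\le\frac58\|\xi\|$.

For a late state with no unsaturated phase, $v(1)<1/2$. If there is such a phase, $u+3v$ is negative at its start and satisfies $(u+3v)'=-6(u+3v)$. So $v<-1/3$ throughout the phase. Then either 1° applies or $v(1)<1/2$. When $v(1)<1/2$, the state $G\xi$ is neither late nor long. Thus $G^2\xi\in Q$ for every late state.

5° *Conclusion.*

An orbit has an initial run of long states, possibly empty, whose norms exceed $1/2$ and shrink by the factor $5/8$. It then reaches $Q'$ within four steps. Since $G$ is Lipschitz,

$$\|G^N\xi-\xi^*\|\le C(21/25)^N(1+\|\xi\|)$$

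for all $\xi$ and $N$. By (21) and Lemma 1, for each fixed $N$,

$$\|\xi_{n+N}-\xi^*\|\le C(21/25)^N(1+\|\xi_n\|)+o(1)\qquad(n\to\infty).$$

One large $N$ shows that $\xi_n$ is bounded. Letting $n\to\infty$ and then $N\to\infty$ gives $\xi_n\to\xi^*$. ∎

## 6. The Optimal Gait Period

Start the vehicle with zero position and velocity errors, as in [1], and put $E(T)=\limsup_{t\to\infty}|e(t)|$.

**Proposition 3**

Let $K_1^2\ge4K_2$. Then

$$E(T)=\frac1{\sqrt3}\left(\frac{4-K_1T}{4K_2}+\frac{T^2}{32}\right)\qquad(0<T\le4/K_1).\tag{25}$$

Over all $T>0$, $E$ has its unique minimum at $T=4/K_1$, where $E=1/(2\sqrt3K_1^2)$.

**Proof**

For $T<4/K_1$ the vehicle drifts, by Remark 1. Its offset approaches $\pm D$ repeatedly while $\dot\eta\to0$, so $E=D+aT^2/32$. At $T=4/K_1$ it settles to $\bar e$. This proves (25), whose right side is strictly decreasing because $K_2T\le K_1$.

Now let $T$ be arbitrary, and put $e_j=e(jT/4)$. By (3) and Lemma 1, $\sigma\ddot e\ge a-o(1)$. Subtracting the second differences on the two halves of a period gives

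$$e_{4n}-e_{4n+4}+2(e_{4n+3}-e_{4n+1})\ge aT^2/8-o(1).$$

If $E(T)$ is finite, averaging over $n$ gives $E(T)\ge aT^2/32$. For $T>4/K_1$, this exceeds $E(4/K_1)$. ∎

**Remark 2**

With the gains of [1], the best period is $4/9$ s, and the long-term error is about 3.6 mm. As $T\to0$, the error tends to nine times this value. At $T=2$ s it is at least 72 mm.

## 7. Conclusions and Discussions

Under $K_2T\le K_1$, the product $K_1T$ decides whether the vehicle falls into step. For $K_1T\ge4$ it always does. For $K_1T<4$ it almost never does, although its offset velocity tends to zero. By (20) and the estimate for $r_n$, the crossing speed is of order $t^{-3/4}$. A short observation at a late time will therefore look periodic even though the offset still visits the entire band.

This drift differs from the State Drift of [2], which concerns redundant inputs. Here the inputs are not redundant, and it is the position that drifts.

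The analysis uses two features of the gait in [1]: its half periods are equal, and one thrust is perpendicular to the path. We make no claim for other amplitudes or for unequal half periods. For $K_2T>K_1$, we have proved global settling only for the parameters of [1]. Whether the periodic motion in Proposition 2(a) attracts every solution throughout its range remains open.
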